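# Freight Consolidation on a Network of Lanes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study freight consolidation under hard delivery deadlines in a network, where orders may choose among paths, change trucks and wait at terminals, and where a truck may make several stops. We give a deterministic polynomial-time approximation scheme for the case in which orders can be split, the number of lanes is bounded by a constant, and truck prices, as well as truck capacities, are within a constant factor of each other. The horizon, lead times, timetable, weights and time windows are unrestricted. For indivisible orders the same cost guarantee holds if trucks may be overloaded by a factor of $1+\epsilon$. Both results extend to networks of any size that are planar, have bounded degree, and use paths with a bounded number of lanes. Unless P = NP, none of these three conditions can be dropped, and no fully polynomial scheme exists even for a constant number of lanes.

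# 1 Introduction

A shipper who pays by the truck saves money by holding orders until they fill a trailer, and delivery promises limit how long it can hold them. Geng and Klabjan (2014) analyze this trade-off on one lane. They also describe the operation around that lane: a line haul to a consolidation point, followed by milk runs to the customers. In such an operation an order has one deadline for its whole journey. A day spent waiting for a fuller truck on one lane is no longer available on the next, so the lanes have to be planned together.

Take, for instance, a distributor with two warehouses and three cross-docks. An order may travel directly, pass through a cross-dock, or join a truck that stops at several terminals. The physical network is small, while the numbers of orders and possible departures are large. We ask whether a nearly optimal plan for such a network can be computed in polynomial time.

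A natural attempt is to cut the horizon into pieces with few trucks each and solve every piece by enumeration. This fails for two reasons. First, a time window can contain arbitrarily many departures, so orders compete for capacity across many pieces. Second, arbitrarily many trucks can leave during one lead time. Even orders without slack therefore link departures that are far apart, and with two different lead times these links can already form a two-dimensional grid.

We treat the two difficulties separately. Shifts by lead times commute, so the links created by orders with little slack spread only at a polynomial rate. After removing a cheap set of orders, we can divide such orders into clusters of bounded size, although a cluster may be scattered over the horizon. Orders with much slack do not need any particular truck. They can use the capacity that the clusters leave empty, even when each cluster chooses its trucks independently at random.

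We obtain four results. The first three assume that prices are within a constant factor of each other, and likewise capacities.

1. For splittable orders and any fixed number of lanes, there is a polynomial-time approximation scheme (PTAS). We know of no earlier scheme with capacities and general time windows, even for two lanes in series.
2. For indivisible orders and any fixed number of lanes, cost $(1+\epsilon)\mathrm{OPT}$ is achievable with trucks overloaded by a factor of at most $1+\epsilon$.
3. Both statements extend to arbitrarily large networks that exclude a fixed minor, provided that the degrees and the number of lanes per path are bounded.
4. The problem is strongly NP-hard with a constant number of lanes. It has no PTAS, unless P = NP, if any one of the three network conditions above is dropped.

The exponents in our running times are very large, so these are results about approximability and not practical algorithms. Waiting and transfers are free in our model, and the supply of trucks is unlimited. We leave open whether the bounds on price and capacity ratios are needed.

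Section 2 discusses earlier work and Section 3 states the model. Section 4 develops the scheme for a fixed network. Section 5 treats indivisible orders, and Section 6 treats large networks and hardness. Three arguments are deferred to the appendices.

# 2 Literature Review

Geng and Klabjan (2014) give the convex hull of the single-lane problem with equal capacities and prove that sending at deadlines is optimal for constant prices. They also solve special cases with two modes, which in our terms are two parallel lanes. Even et al. (2008) solve the single-mode problem with unequal capacities by a dynamic program that is pseudo-polynomial in the order weights. For indivisible orders on one lane with identical trucks, Berman et al. (2009) obtain a ratio of 2.357. In all of these models a shipment needs only one departure.

At the network level the problem belongs to service network design, surveyed by Crainic (2000). Boland et al. (2017) study the version in which shipments have availability and due times and trucks may leave at any time. Their method refines a partially time-expanded network until it proves optimality. It has no polynomial bound on its running time.

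The worst-case guarantees that we know for networks omit either capacities or time windows. Without capacities, Becchetti et al. (2009) give a 2-approximation for aggregation with deadlines toward the root of a tree, and Bienkowski et al. (2015) give a 1.574-approximation for joint replenishment with deadlines. Without time windows, Mathieu and Zhou (2021) give a PTAS for unit-demand capacitated vehicle routing on trees.

Several of our tools are classical. Ball growing yields approximation schemes on graphs of polynomial growth (Nieberg et al. (2008)), and averaging over a large box of translations goes back to the study of amenable groups (Følner (1955)). Our linear program uses the disjunctive formulation of Balas (1979) and is rounded randomly, as in Raghavan and Thompson (1987). The displacement argument in Appendix A is related to the linear grouping of Fernandez de la Vega and Lueker (1981). What is new here is a measure of slack under which the rigid part of an instance has polynomial growth, together with a rounding that preserves the connections of the remaining freight.

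# 3 Problem Setting and Formulations

The network is a directed multigraph whose nodes are terminals and whose arcs are lanes. All paths are directed and simple. Days are integers, and all data are written in binary.

A *leg* $\ell=(a,t)$ is a departure on lane $a$ on day $t$. A *run* is a path driven without waiting from a given start day. Any number of trucks can be hired for a run, and freight can be loaded or unloaded at each of its terminals. We consider only legs that are covered by at least one run. The input consists of the following.

- $\mathbf A$: the set of lanes
- $\tau_a$: the nonnegative integer lead time of lane $a$; $\tau(P)$ is the total lead time of path $P$
- $\mathbf S$: the list of available runs
- $e_s$: the price of one truck on run $s$
- $C_{s\ell}$: its capacity on leg $\ell$, which is zero if $s$ does not cover $\ell$
- $w_i,\ r_i,\ d_i$: the weight, placement day and delivery deadline of order $i$
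- $\mathbf P_i$: the permitted paths from the origin of order $i$ to its destination, which is a different terminal

The set $\mathbf P_i$ may contain all such paths. A connection with several lead times, due to weekends or expedited service, is represented by parallel lanes.

The proof of our main theorem uses only the following property of runs.

**(R)** A run with start day $t_s$ covers at most one leg of each lane. Each of its legs leaves on a day $t_s+\beta\cdot\tau$ with $\beta\in\{0,1\}^{\mathbf A}$.

## 3.1 Model

Consider a path $P=(a_1,\dots,a_h)\in\mathbf P_i$ and legs $(a_1,t_1),\dots,(a_h,t_h)$. The *clock time* of the $j$th leg is
$$c_j=t_j-\tau_{a_1}-\dots-\tau_{a_{j-1}}.$$
The legs form an *itinerary* of order $i$ if
$$r_i\le c_1\le\dots\le c_h\le d_i-\tau(P).$$
This says that the order leaves after it is placed, makes every connection, and arrives on time. We call $[r_i,d_i-\tau(P)]$ the *window* of the itinerary. We assume that every order has an itinerary.

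Let $y_s$ be the number of trucks on run $s$, and let $x_{iR}$ be the weight of order $i$ sent on itinerary $R$. The problem is
$$\min\ \sum_s e_sy_s\tag{1}$$
$$\sum_R x_{iR}=w_i\qquad\text{for every order } i\tag{2}$$
$$\sum_i\sum_{R\ni\ell}x_{iR}\le\sum_s C_{s\ell}\,y_s\qquad\text{for every leg }\ell\tag{3}$$
with $\mathbf x,\mathbf y\ge0$ and $\mathbf y$ integer. A feasible solution is a *plan*, and OPT is the minimum cost.

**Definition 1.** An instance is *$m$-bounded* if it has at most $m$ lanes and, after scaling the units of money and weight, all prices lie in $[1,m]$ and all nonzero capacities lie in $[1/m,1]$.

Through Section 5 all instances are $m$-bounded for a fixed $m$. Constants hidden by $O(\cdot)$ depend only on $m$. There are $O(1)$ paths and polynomially many itineraries.

## 3.2 Direct shipping

We first show how to ship a small part of the demand cheaply on trucks of its own. The plans in the next two lemmas are computed in polynomial time and split no order.

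**Lemma 1.** *Fix a day $t$. Consider orders, or parts of orders, of total weight $u$, each of which has an itinerary whose window contains $t$. They can be shipped at cost $m^3u+O(1)$.*

*Proof.* Take such an itinerary. Let $P$ be its path and let $q$ be the number of its legs with clock time at most $t$.

Replace leg $q$ by the latest leg of its lane with clock time at most $t$. Working backward, replace each earlier leg by the latest one that connects to the leg just chosen. Likewise, replace leg $q+1$ by the earliest leg of its lane with clock time at least $t$, and continue forward with the earliest connections.

By induction these legs exist, and each new clock time lies between the old one and $t$. Hence they form an itinerary of the same order. It depends only on $P$ and $q$, so $O(1)$ itineraries serve all the orders. Weight $v$ on one of them needs at most $mv+1$ trucks on each of at most $m$ legs, at a price of at most $m$ each. □

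All windows of order $i$ start on day $r_i$, so one of them contains the others. Let $Z$ be a minimum set of days meeting the widest window of every order. It is found by the usual greedy rule for intervals. Define the *activity* of day $t$ by
$$\mu(t)=\sum_{i:\,r_i=t}w_i+\mathbf 1[t\in Z],$$
and write $\mu(B)=\sum_{t\in B}\mu(t)$.

An optimal plan has at most OPT trucks, each covering at most $m$ legs. Thus the total weight is at most $m\,\mathrm{OPT}$. The first leg of every itinerary leaves within its window, so also $|Z|\le m\,\mathrm{OPT}$. Therefore
$$\mu(\mathbb Z)\le 2m\,\mathrm{OPT}.\tag{4}$$

**Lemma 2.** *The orders placed in an interval $B$ of days can be shipped at cost $O(\mu(B)+1)$.*

*Proof.* The widest window of order $i$ contains the first day of $Z$ on or after $r_i$. At most $|Z\cap B|+1$ days arise in this way. Apply Lemma 1 to each of them. □

# 4 Fixed Network Case

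**Theorem 1.** *For every fixed $m$ and $\epsilon>0$, a deterministic polynomial-time algorithm finds a plan of cost at most $(1+\epsilon)\mathrm{OPT}$ for every $m$-bounded instance with splittable orders.*

It suffices to obtain the ratio $1+O(\epsilon)$ when $1/\epsilon$ is an integer. We call a quantity *negligible* if it is $O(\epsilon\,\mathrm{OPT})$.

Let $L\ge1/\epsilon$ be an even integer and put $H=L^{m+2}$. For $k\in\{1,\dots,1/\epsilon\}$, put
$$N=H^{k(m+6)},\qquad K=NH^2,\qquad M=NH^4,\qquad N'=NH^{m+6}.$$
We take $L$ sufficiently large in terms of $m$ and $\epsilon$. In particular, we require
$$(1+\epsilon)^{L/2}>NH\qquad\text{for every }k,\tag{5}$$
which is possible because the right side is polynomial in $L$. All these numbers are constants.

The algorithm tries every $k$. It also tests, by linear programming, every choice of at most $\max_k N'/\epsilon$ trucks, and it returns the cheapest plan found. In the analysis we may therefore assume that $N'\le\epsilon\,\mathrm{OPT}$.

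## 4.1 Clusters of orders

We measure the slack of an itinerary by the activity in its window and in translates of that window. For $g\in\mathbb Z^{\mathbf A}$, let $\|g\|$ be the maximum norm, and define
$$\lambda(t)=\sum_{\|g\|\le L}\mu(t+g\cdot\tau).$$
The support of $\lambda$ has polynomial size. Since $\lambda(\mathbb Z)\le(2L+1)^m\mu(\mathbb Z)$, inequality (4) gives
$$\lambda(\mathbb Z)/H=O(\epsilon\,\mathrm{OPT}).\tag{6}$$

**Definition 2.** An itinerary with window $I$ is *short* if $\lambda(I)<N$, *long* if $\lambda(I)\ge N'$, and *medium* otherwise. An order is *flexible* if it has a medium or long itinerary.

An order can have both short and long itineraries, because its paths can have different lead times.

Call $t$ a *cut day* if the cumulative sum of $\lambda$ reaches or passes a new multiple of $N$ on day $t$. By (6), the number of cut days is negligible. An interval $I$ without a cut day has $\lambda(I)<N$. Every flexible order thus has a window containing a cut day. By Lemma 1, any parts of flexible orders with total weight $u$ can be shipped at cost
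$$m^3u+O(\epsilon\,\mathrm{OPT}).\tag{7}$$

A *cell* is either a cut day or a maximal interval without cut days. The number of cells is negligible. A cell $B$ is *active* if $\mu(B)\ge1$ and some order placed in $B$ has a short itinerary. An active cell has $\lambda(B)<N$. If it is a cut day, this holds because it lies in the window of a short itinerary.

For an active cell $B$, let $\hat B$ be the union of $B$ and the windows of all short itineraries of orders placed in $B$. This interval is covered by $B$ and the window that reaches farthest, so $\lambda(\hat B)<2N$. Call two active cells $B,B'$ *adjacent* if $\hat B+g\cdot\tau$ meets $\hat B'$ for some $g$ with $\|g\|\le2$.

**Observation 1.** *Suppose that orders placed in different active cells $B$ and $B'$ have short itineraries that each use a leg of the same run. Then $B$ and $B'$ are adjacent.*

Indeed, by (R), the clock time of each of these legs is $t_s+(\beta-\alpha)\cdot\tau$ for some 0–1 vectors $\alpha,\beta$. One clock time lies in $\hat B$ and the other in $\hat B'$.

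The next lemma is the reason for introducing $\lambda$.

**Lemma 3.** *The active cells within graph distance $L/2$ of a given active cell have total activity at most $NH$.*

*Proof.* Let $B_0$ be the given cell and fix $t_0\in B_0$. Consider a path $B_0,\dots,B_\rho$ with $\rho\le L/2$, where $\hat B_{j-1}+g_j\cdot\tau$ meets $\hat B_j$ and $\|g_j\|\le2$. Put $G_j=g_{j+1}+\dots+g_\rho$, so that $G_\rho=0$ and $\|G_j\|\le L$.

Consecutive intervals in the sequence $\hat B_j+G_j\cdot\tau$, $0\le j\le\rho$, intersect. Moreover,
$$\mu(\hat B_j+G_j\cdot\tau)\le\lambda(\hat B_j)<2N.$$
Their union is therefore an interval of activity at most $N(L+2)$. It contains both $B_\rho$ and the day $t_0+G_0\cdot\tau$.

For a fixed vector $G_0$, all intervals obtained in this way share a day, so two of them cover the rest. There are at most $(2L+1)^m$ choices of $G_0$. The total activity is thus at most $2N(L+2)(2L+1)^m$, which is at most $NH$ for large $L$. □

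**Lemma 4.** *In polynomial time we can ship some orders at negligible cost, and partition the remaining orders that have a short itinerary into clusters, such that the following hold.*

*(a) No run covers legs of short itineraries from two different clusters.*

*(b) Each cluster has weight at most $NH$ and can be shipped at cost $O(NH)$.*

*Proof.* First ship the orders placed in cells of activity less than 1. By Lemma 2 this costs $O(1)$ per cell, which is negligible in total.

Next choose an active cell, and let $\mathcal B_\rho$ be the ball of radius $\rho$ around it in the current graph of active cells. Take the least $\rho$ with
$$\mu(\mathcal B_{\rho+1})\le(1+\epsilon)\mu(\mathcal B_\rho).$$
Since $\mu(\mathcal B_0)\ge1$, inequality (5) and Lemma 3 give $\rho<L/2$. The orders placed in $\mathcal B_\rho$ that have a short itinerary form a cluster. Ship the orders placed in $\mathcal B_{\rho+1}\setminus\mathcal B_\rho$ by Lemma 2. Then delete $\mathcal B_{\rho+1}$ from the graph and repeat.

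Shipping an active cell $B$ costs $O(\mu(B))$. The shipped layers have total activity at most $\epsilon\mu(\mathbb Z)$, so their cost is negligible. Cells of different clusters are not adjacent, and Observation 1 gives (a). Lemmas 2 and 3 give (b). □

From now on we ignore the orders already shipped, without recomputing $\mu$ or $\lambda$. A remaining order outside all clusters has no short itinerary.

## 4.2 A linear program

A *fleet* $Q$ is a multiset of at most $K$ runs. Write $e(Q)$ for its price and $C_\ell(Q)$ for its capacity on leg $\ell$. Each cluster $\Gamma$ will choose one fleet. We use the following nonnegative variables.

- $z_{\Gamma Q}$: the extent to which cluster $\Gamma$ chooses fleet $Q$
- $x^Q_{iR}$: the weight of a cluster order $i$ carried by that fleet on itinerary $R$, which need not be short
- $v^{\Gamma Q}_\ell$: the capacity that this fleet leaves empty on leg $\ell$
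- $y_s$: the number of additional trucks on run $s$
- $f_{iR}$: the weight of order $i$ carried in shared capacity on a long itinerary $R$
- $u_i$: the weight of a flexible order $i$ left for direct shipping

Variables not listed are zero. The program is
$$\min\ \sum_{\Gamma,Q}e(Q)z_{\Gamma Q}+\sum_se_sy_s+m^3\sum_iu_i\tag{8}$$
$$\sum_Qz_{\Gamma Q}=1\qquad\text{for all }\Gamma\tag{9}$$
$$\sum_Rx^Q_{iR}\le w_iz_{\Gamma Q}\qquad\text{for all }\Gamma,\ Q,\ i\in\Gamma\tag{10}$$
$$\sum_{i\in\Gamma}\sum_{R\ni\ell}x^Q_{iR}+v^{\Gamma Q}_\ell=C_\ell(Q)z_{\Gamma Q}\qquad\text{for all }\Gamma,\ Q,\ \ell\tag{11}$$
$$\sum_{Q,R}x^Q_{iR}+\sum_Rf_{iR}+u_i=w_i\qquad\text{for all }i\tag{12}$$
$$\sum_i\sum_{R\ni\ell}f_{iR}\le\sum_{\Gamma,Q}v^{\Gamma Q}_\ell+\sum_sC_{s\ell}\,y_s\qquad\text{for all }\ell.\tag{13}$$
It has polynomial size because $K$ is constant.

**Lemma 5.** *For some $k$, the value of (8)–(13) is at most $(1+O(\epsilon))\mathrm{OPT}$.*

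*Proof.* Fix an optimal plan. The function $\lambda$ does not depend on $k$, and the ranges $[N,N')$ for different $k$ are disjoint. For some $k$, the plan therefore sends at most an $\epsilon$ fraction of the total weight on medium itineraries. Use this $k$.

For a cluster $\Gamma$, let $Q_\Gamma$ consist of the plan's trucks that cover a leg of some short itinerary of $\Gamma$. These sets of trucks are disjoint by Lemma 4(a).

Case 1: $|Q_\Gamma|\le K$. The cluster chooses $Q_\Gamma$, and its $x$ variables are the plan's flows on short itineraries. Every truck of the plan that covers one of their legs belongs to $Q_\Gamma$, so (11) holds with nonnegative $v$.

Case 2: $|Q_\Gamma|>K$. The cluster chooses the trucks provided by Lemma 4(b) and sends all its orders on them. Their cost, and hence their number, is $O(NH)=O(K/H)$. They form a fleet for large $L$, and they cost $O(\epsilon)e(Q_\Gamma)$.

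Record in $\mathbf y$ all trucks of the plan not chosen in Case 1. For orders outside the clusters of Case 2, let $f$ be the plan's flow on long itineraries and let $u_i$ be its weight on medium itineraries. Constraints (9)–(12) hold. Constraint (13) follows from (3), because all trucks of the plan are retained. The new fleets and the $u$ variables add negligible cost. □

## 4.3 Rounding

Take an optimal solution of (8)–(13), and make the following choices independently. Each cluster $\Gamma$ draws fleet $Q$ with probability $z_{\Gamma Q}$. Each run $s$ receives $\lfloor y_s\rfloor$ additional trucks, and one more with probability $y_s-\lfloor y_s\rfloor$.

With the trucks fixed, we solve a linear program that routes all nonflexible orders and as much weight of the flexible orders as possible. The remainder is shipped by (7). To bound this remainder we exhibit one routing.

First send weight $x^Q_{iR}/z_{\Gamma Q}$ on the fleet drawn by each cluster. Let $\xi_i$ be the weight of order $i$ that is still unrouted, and let $V_\ell$ be the capacity still empty on leg $\ell$. Both are nonnegative, and
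$$E\xi_i=\sum_Rf_{iR}+u_i,\qquad EV_\ell\ge\sum_i\sum_{R\ni\ell}f_{iR}.\tag{14}$$
In particular, $\xi_i=0$ for nonflexible orders.

The flow $f$ cannot be used as it stands, because some of its legs may have received no truck. We instead combine many legs into pools whose capacities are close to their means.

A *stream* $\sigma=(P,j)$ consists of a path and a position on it. Let $F_\sigma(c)$ be the total $f$-flow on itineraries with path $P$ whose $j$th leg has clock time $c$. The pair $(\sigma,c)$ determines this leg, which we denote by $\ell(\sigma,c)$.

Stretch the time axis by replacing each day $c$ with a half-open segment $J_c$ of length
$$\lambda(c)+\sum_\sigma F_\sigma(c).$$
Laid end to end, these segments form an interval $[0,U)$. By (4) and (6), $U/H$ is negligible. Divide the stretched axis into half-open *sections* of length $M$.

A *pool* is a pair consisting of a stream $\sigma$ and a section $I$. Its capacity is
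$$Y=\sum_{c:\,F_\sigma(c)>0}\frac{|J_c\cap I|}{|J_c|}\cdot\frac{F_\sigma(c)}{EV_{\ell(\sigma,c)}}\cdot V_{\ell(\sigma,c)}.\tag{15}$$
Thus a pool receives a fixed fraction of the empty capacity of certain legs. By (14), the fractions taken from any one leg sum to at most 1. Also $EY\le M$, because $F_\sigma(c)\le|J_c|$.

A *schedule* $\pi$ for order $i$ consists of a permitted path $P$, with $h$ lanes, and distinct sections $I_1<\dots<I_h$ inside the stretched image of $[r_i,d_i-\tau(P)]$. It uses the pools $((P,j),I_j)$ for $j=1,\dots,h$. If we choose any contributing leg from each of these pools, the clock times are nondecreasing and lie in the window. Every such choice is therefore an itinerary.

**Lemma 6.** *There are nonnegative weights $\phi_{i\pi}$ on schedules such that the following hold.*

*(a) For each order, $\sum_\pi\phi_{i\pi}\le\sum_Rf_{iR}$.*

*(b) The schedules using a pool have total weight at most its mean capacity $EY$.*

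*(c) The loss $\sum_{i,R}f_{iR}-\sum_{i,\pi}\phi_{i\pi}$ is negligible.*

Appendix A contains the proof.

**Lemma 7.** *The expected weight left for direct shipping is at most $\sum_iu_i+O(\epsilon\,\mathrm{OPT})$.*

*Proof.* For each order with $E\xi_i>0$, assign weight $\phi_{i\pi}\xi_i/E\xi_i$ to schedule $\pi$. By (14) and Lemma 6(a), this assigns at most $\xi_i$ in total. By Lemma 6(c), the expected unassigned weight is $\sum_iu_i+O(\epsilon\,\mathrm{OPT})$.

Let $X$ be the weight assigned to a pool. Lemma 6(b) gives $EX\le EY\le M$. Each of $X$ and $Y$ is a nonnegative constant plus a sum of independent terms in $[0,K]$. For $X$, a cluster contributes at most its own weight. For $Y$, a fleet contributes at most $K$, because each truck covers at most one leg of the pool's lane, and a rounded truck contributes at most 1. Both variances are therefore at most $KM$, and
$$E(X-Y)^+\le E|X-EX|+E|Y-EY|\le2\sqrt{KM}=2M/H.$$

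There are $O(U/M+1)$ pools, so the expected total excess is $O(U/H+M)$. This is negligible. Withdraw assigned weight, at most the total excess, until no pool is overloaded. In each pool, split the remaining flow of every schedule among the legs in proportion to their contributions to (15). This gives flows on itineraries that fit in the empty capacity. □

*Proof of Theorem 1.* The expected price of the drawn trucks equals the first two terms of (8). By (7) and Lemma 7, the expected cost of direct shipping is at most the third term plus a negligible amount. Lemmas 4 and 5 give an expected total of $(1+O(\epsilon))\mathrm{OPT}$. Appendix B replaces the random choices by a polynomial enumeration. The pools and schedules occur only in the analysis. □

# 5 Consolidation with Indivisible Orders

We now require every order to follow one itinerary and to ride in one truck on each leg. We assume the instance is feasible, and OPT denotes its optimum without overloading. Even on a single leg, distinguishing two trucks from three is the Partition problem, so a PTAS without overloading would imply P = NP.

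**Theorem 2.** *For every fixed $m$ and $\epsilon>0$, a deterministic polynomial-time algorithm finds, for every $m$-bounded instance with indivisible orders, a plan of cost at most $(1+\epsilon)\mathrm{OPT}$ in which each truck carries at most $1+\epsilon$ times its capacity.*

We first extend Theorem 1 to a mixed model, whose runs need only satisfy (R). Fix $\delta\ge1/m$. Some lanes are *slotted*, and all capacities on them are multiples of $\delta$. A *slot* is an amount $\delta$ of this capacity. A slotted order has weight $\delta$, uses only slotted lanes and cannot be split. Every other order has weight at most 1, uses only unslotted lanes and can be split.

**Lemma 8.** *The conclusion of Theorem 1 holds for $m$-bounded instances of the mixed model.*

*Proof.* Lemmas 1–4 are unchanged, since direct shipping splits no order. When OPT is bounded by a constant, so is the number of slotted orders, and the initial enumeration also tries their itineraries.

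A cluster has at most $mNH$ slotted orders. Let a fleet for this cluster also prescribe, for each of them, either one itinerary or none. Require $x^Q_{iR}=\delta z_{\Gamma Q}$ on the prescribed itinerary and $x^Q_{iR}=0$ on the others. The program still has polynomial size. Lemma 5 holds with the same proof, applied to an optimal mixed plan.

Draw the trucks and route the unslotted orders as before. Since all weights are at most 1, there are polynomially many sections and schedules. We can thus compute weights satisfying Lemma 6 by maximizing their sum subject to (a) and (b).

For a slotted order, $\xi_i\in\{0,\delta\}$. If $\xi_i=\delta$, the order independently picks schedule $\pi$ with probability $\phi_{i\pi}/E\xi_i$, and no schedule with the remaining probability. Each empty slot on leg $\ell$ independently joins at most one pool. The probability of joining a given pool is the coefficient of $V_\ell$ in (15).

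The expected unassigned weight and the means of $X$ and $Y$ are as in Lemma 7. Group the choice of each cluster order with the draw of its cluster, and the choice of each slot with its fleet or additional truck. Then $X$ and $Y$ are again sums of independent terms in $[0,K]$, so the bound on the excess is unchanged.

Withdraw whole orders until every pool has enough slots. Give each remaining order one slot in each of its pools, and ship all unrouted orders by (7). Appendix B again removes the randomness. □

We also use the rounding theorem of Karp et al. (1987). Suppose that in every column of a rational matrix $A$, the positive entries sum to at most $\Delta>0$ and the negative entries sum to at least $-\Delta$. Then any rational vector $x$ can be rounded in polynomial time, each coordinate to its floor or ceiling, so that every coordinate of $Ax$ increases by less than $\Delta$.

*Proof of Theorem 2.* Choose $\delta\le\epsilon/(m(m+2))$ with $1/\delta$ an integer. Call an order *large* if its weight exceeds $\delta$. Its *size* is its weight rounded down to a multiple of $\delta^2$.

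Replace every lane by one slotted copy for each size and one unslotted copy. A large order becomes a slotted order on the copies for its size. Every other order keeps its weight, uses the unslotted copies and may be split.

A *layout* of run $s$ specifies, for each leg $\ell$ that it covers, at most $1/\delta$ slots with their sizes and a bulk space $b\in\{0,\delta,\dots,1\}$. The sizes and the bulk space must sum to at most $C_{s\ell}+\delta$. Each layout becomes a run of price $e_s$. It offers capacity $\delta$ per slot on the corresponding slotted copy, and capacity $b$ on the unslotted copy.

There are constantly many layouts per run. The new instance satisfies (R) and is $m'$-bounded for a constant $m'\ge1/\delta$. Its optimum is at most OPT, since we can round up the weight of small orders on each leg of each truck to a multiple of $\delta$. Apply Lemma 8.

It remains to make the small orders whole. Use one column for each fraction $x_{iR}/w_i$. It has entry $w_i$ in the row of each leg of $R$ and entry $-m\delta$ in a row for order $i$. The rounding theorem with $\Delta=m\delta$ selects at least one itinerary of positive flow for each order, and we keep one. The load of each leg increases by less than $m\delta$.

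On each leg, load the small orders into the trucks one at a time, moving to the next truck once the bulk space is reached. The last truck takes the rest. No bulk space is exceeded by more than $m\delta$. Restoring the weights of the large orders adds at most $\delta$ per truck. The load is therefore at most $C_{s\ell}+(m+2)\delta\le(1+\epsilon)C_{s\ell}$. □

If weights and capacities are integers bounded by a constant, as when both count pallets, a sufficiently small $\epsilon$ permits no overload at all. Theorem 2 is then a PTAS.

So far the runs have been listed explicitly. We can also let trucks leave at any time, as Boland et al. (2017) do.

**Corollary 1.** *Suppose the input lists paths with prices and capacities, each of which may be started on any integer day, and no order is heavier than the largest truck. For $m$-bounded instances, Theorems 1 and 2 still hold, with running time polynomial in the binary input length.*

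*Proof.* Let $n$ be the number of orders. Shipping each order alone shows that an optimal plan has at most $n'=O(n)$ trucks. Fix the trucks used by every piece of every order in this plan. Placement days and deadlines give lower and upper bounds on the start days of the trucks, and connections give difference constraints.

Every truck is linked to a placement day by a chain of connections. The system thus has a least solution, given by longest paths through at most $n'$ trucks. In this solution every start day has the form $r_i+g\cdot\tau$ with $\|g\|\le n'$. It suffices to list the runs starting on these at most $n(2n'+1)^m$ days. □

# 6 Consolidation on Large Networks

## 6.1 Cases with an approximation scheme

**Theorem 3.** *Fix $m$ and $\epsilon>0$, and let prices and capacities be as in Definition 1. The conclusions of Theorems 1 and 2 hold for any number of lanes under the following conditions.*

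*(i) The underlying undirected network excludes a fixed minor; for example, it is planar.*

*(ii) Every terminal meets at most $m$ lanes.*

*(iii) Every run and every permitted path has at most $m$ lanes.*

We use a theorem of Klein et al. (1993). For each excluded minor and $\epsilon>0$ there is a constant $D$ with the following property. Given a graph without that minor and nonnegative edge weights, one can in polynomial time delete edges carrying at most an $\epsilon$ fraction of the weight, so that any two vertices of a remaining component are at distance at most $D$ in the original graph. Distances here and below count edges and ignore directions.

*Proof.* By (ii) and (iii), the orders with origin $o$, together with the runs that can carry them, involve $O(1)$ lanes. Apply Theorem 1 or 2 to them, and let $\omega(o)$ be the cost obtained.

Two origins whose orders can use the same run are at distance at most $3m$. Every run is therefore relevant to $O(1)$ origins, and $\sum_o\omega(o)=O(\mathrm{OPT})$.

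Weight each lane by the sum of $\omega(o)$ over the origins within distance $3m$ of it. The total weight is $O(\mathrm{OPT})$. Apply the theorem of Klein et al. Origins within distance $3m$ of a deleted lane have negligible total $\omega$, and we use their separate plans.

Group the other origins by component. Origins in different groups are more than $3m$ apart, so their orders share no run. The optima of the groups hence sum to at most OPT. Each group involves a constant number of lanes, and Theorem 1 or 2 applies to it. □

Milk runs along one road can be handled even when the number of stops and the ratio of prices are unbounded. In this model a depot lies at one end of the road. Each order has a distance from the depot and an interval of days on which it may leave, and it does not change trucks. Trucks have equal capacity, and each costs the distance to its farthest stop.

**Corollary 2.** *The conclusions of Theorems 1 and 2 hold for this single-road model.*

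*Proof.* We separate distance scales, as Mathieu and Zhou (2021) do for routing without time windows. Round distances up to powers of $1+\epsilon$, and let $q=1/\epsilon\ge2$ be an integer. For an offset $j\in\{0,\dots,q-1\}$, divide the orders into the distance bands $[q^{j+kq},q^{j+(k+1)q})$, $k\in\mathbb Z$.

Replace each optimal truck by one truck for each band it serves. If its cost was $x$, the added trucks cost at most twice the lower end of the band containing $x$. That lower end is at most $x$, and it is at most $x/q$ for all but one offset. For some offset, solving the bands separately thus loses a factor of at most $1+4\epsilon$.

Within a band there are constantly many distances, with bounded ratio. Represent each by a parallel lane of lead time zero, priced at that distance, with a run on every placement day. Permit an order on the lanes whose distance is at least its own, and apply Theorem 1 or 2. □

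## 6.2 Hard cases

**Theorem 4.** *The following hold for both splittable and indivisible orders, even when all prices and capacities equal 1 and every run has one leg.*

*(a) The problem is strongly NP-hard on networks with at most 196 lanes and all paths permitted. Hence it has no fully polynomial approximation scheme unless P = NP.*

*(b) For $m=4$, if any one of planarity, condition (ii) or condition (iii) is dropped and the other two are kept, there is no PTAS unless P = NP.*

The reductions are given in Appendix C.

# A Proof of Lemma 6

We begin with a displacement rule. Let $\nu$ be a measure on $[0,U)$ with density at most 1, and let $D>0$. Cut $[0,U)$ into pieces of length $DH$, the last possibly shorter. In each piece, discard the last $D$ units of mass, or all the mass if there is less. Map each remaining point $p$ to the first point $p'$ with $\nu([p,p'])=D$.

The density bound gives $p'-p\ge D$, and staying within the piece gives $p'-p\le DH$. In terms of cumulative mass the map is a translation, so the image measure is at most $\nu$. The discarded mass is at most $U/H+D$. We call this the *forward rule* with parameter $D$. The *backward rule* is its mirror image.

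Now spread the flow $f_{iR}$ uniformly over *parcels* $(i,R,\theta)$ with $\theta\in[0,1)$. If $R$ has clock times $c_1,\dots,c_h$, let $p_j$ be the point at relative position $\theta$ in $J_{c_j}$. Let $p_0$ and $p_{h+1}$ be the ends of the stretched window. Since $R$ is long,
$$p_0\le p_1\le\dots\le p_{h+1},\qquad p_{h+1}-p_0\ge N'.$$
For a stream $\sigma=(P,j)$, the points $p_j$ of the parcels with path $P$ define a measure $\nu_\sigma$. Its density on $J_c$ is $F_\sigma(c)/|J_c|\le1$. By (15), the mean capacity of pool $(\sigma,I)$ is $\nu_\sigma(I)$.

For each parcel, let $q\in\{0,\dots,h\}$ be the first index with $p_{q+1}-p_q\ge N'/(m+1)$. Classify the parcels by $(P,q)$, and put $D_j=M(2H)^j$. Within a class, apply a displacement rule to the measure of each coordinate:

- for $1\le j\le q$, move $p_j$ by the forward rule with parameter $D_j$;
- for $q<j\le h$, move $p_j$ by the backward rule with parameter $D_{h+1-j}$.

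The points $p_0$ and $p_{h+1}$ stay fixed. Discard a parcel if any of its coordinates is discarded. There are $O(1)$ classes and coordinates, and $D_m\le N'$ for large $L$. The lost weight is thus $O(U/H+N')$, which is negligible. Summing over $q$ shows that the new positions in each stream $\sigma$ have measure at most $\nu_\sigma$.

We claim that consecutive new positions are at least $M$ apart. For $0\le j<q$,
$$p'_{j+1}-p'_j\ge D_{j+1}-HD_j=HD_j\ge M.$$
The case $q<j\le h$ is symmetric. For $j=q$ and large $L$,
$$p'_{q+1}-p'_q\ge\frac{N'}{m+1}-2HD_m=MH^{m+1}\Big(\frac H{m+1}-2^{m+1}\Big)\ge M.$$

The sections containing $p'_1,\dots,p'_h$ are therefore distinct, increasing and inside the stretched window. They form a schedule. Let $\phi_{i\pi}$ be the weight of the surviving parcels of order $i$ with schedule $\pi$. Property (a) is immediate, property (b) follows from the bound by $\nu_\sigma$, and property (c) is the bound on the lost weight. □

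# B Removing the Randomness

For every outcome, the proof of Lemma 7 bounds the cost by a linear expression in the drawn trucks and the $\xi_i$, plus
$$m^3\sum_{\text{pools}}\big(|X-EX|+|Y-EY|\big).$$
We estimated this bound using only means and variances. It therefore remains valid under any distribution in which every two random choices have their original joint distribution.

In Lemma 8, make the choices of all slotted orders and all potential slots in advance. There are polynomially many, since we may discard any solution of (8)–(13) that costs more than shipping each order alone. The contribution of an order or a slot depends on at most two choices. Here it suffices to preserve the joint distribution of every four choices.

Following Koller and Megiddo (1994), we construct such a distribution with polynomial support. Add the choices one at a time, each independently of those already present. After each addition, the required joint probabilities form a polynomial-size linear system in the probabilities of the current outcomes. Replace these probabilities by a basic nonnegative solution.

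The support then has size at most the number of equations. The system has 0–1 coefficients, and its right sides are products of at most four given probabilities, so the numbers keep polynomial length. We try every outcome in the final support and return the cheapest plan. Its cost is at most the expectation.

# C Proof of Theorem 4

We reduce from vertex cover. Let $G=(V,E)$ be a graph whose vertices have colors $\chi(v)$ and days $t(v)$, with all pairs $(\chi(v),t(v))$ distinct. Create a separate *trunk* lane of lead time zero for each color.

Write each edge as $uv$ with $\Delta=t(v)-t(u)\ge0$. Its *type* is $(\chi(u),\chi(v),\Delta)$. For each type, create an origin, a destination and four *feeder* lanes that form two paths. The first path passes through trunk $\chi(u)$ and has lead times $0,0,\Delta$. The second passes through trunk $\chi(v)$ and has lead times $\Delta,0,0$.

The edge becomes an order of weight $1/|E|$, placed on day $t(u)$, due on day $t(v)$ and permitted on these two paths. Every lane has a run on every day of the horizon, with price and capacity 1.

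The order has no slack. It uses trunk $\chi(u)$ on day $t(u)$ or trunk $\chi(v)$ on day $t(v)$. Different edges of one type have different placement days, so they share no feeder leg. A vertex cover of size $k$ thus gives a plan of cost at most $2|E|+k$. Conversely, a plan of cost $2|E|+k$ gives a cover of size at most $k$.

For (a), vertex cover is NP-hard on planar graphs of maximum degree 3 (Garey and Johnson (1977)). Such a graph can be drawn in polynomial time on a polynomial-size grid, with its edges as internally disjoint grid paths (Valiant (1981)). Double the coordinates. Subdivide each path at all its interior grid points except the first. Each edge receives an even number of new vertices, and every two of them increase the minimum cover by exactly one.

Let $q$ exceed the width of the drawing, and give the vertex at $(x,y)$ the day $x+qy$. Then $\Delta\in\{1,2,q,2q\}$. Color the graph properly with four colors. There are at most 48 types and hence at most $4+4\cdot48=196$ lanes. Since the coloring is proper, each order has only its two intended paths. The numbers involved are polynomially bounded, which proves (a).

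For (b), let $G$ be cubic. Vertex cover on cubic graphs has no PTAS unless P = NP (Alimonti and Kann (2000)). Every cover has at least $|E|/3$ vertices, so a PTAS for the cost $2|E|+k$ would give one for $k$.

Case 1: planarity is dropped. Give each vertex its own color and day 0. All degrees are at most 4 and all permitted paths have three lanes.

Case 2: condition (ii) is dropped. Use one color and the days $1,\dots,|V|$. The underlying network is a tree with some doubled edges, and all permitted paths have three lanes.

Case 3: condition (iii) is dropped. Start from Case 2. Replace each end of the trunk by a directed path with one terminal per incident feeder, attaching the two feeders of a type at neighboring terminals. Replace the trunk itself by $|E|^3$ lanes in series. All new lanes have lead time zero. The network is planar and has maximum degree 3. A cover of size $k$ gives a plan of cost $|E|^3k+O(|E|^2)$, and a plan of cost $c$ gives a cover of size at most $c/|E|^3$. A PTAS would again give one for vertex cover. □
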